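# A Short Proof That the PC and SGS Algorithms Agree

Claude

*Autonomous unpublished manuscript*

Spirtes and Glymour (1991) showed that their PC algorithm and the exhaustive SGS algorithm give the same output when both receive the exact independence facts of a distribution that is Markov and faithful to a finite directed acyclic graph. We prove this directly from the two assumptions, for the original algorithm, which conditions only on neighbors lying on paths between the variables tested. One chain of equal conditional probabilities supplies every independence that is needed, and one parity distribution supplies every dependence. The proof uses no d-separation, moral graphs, densities, or positivity. *Keywords*: DAGs, PC algorithm, conditional independence.

A fast search for causal structure must leave most conditional independence questions unasked, so its users need to know that the omitted questions would not have changed the answer. For the PC algorithm that assurance is the Proposition of Spirtes and Glymour (1991). The usual justification passes through a description of all the independence relations that a graph implies. The algorithm depends on very few of those relations, and it is easier to settle those few directly.

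## The Difficulty of the Correctness Problem

Of two nonadjacent variables, the one that comes later in a causal order is independent of the other given its own parents. This is immediate from the Markov condition, and it provides the separating set for the version of PC now in common use (Spirtes, Glymour, & Scheines, 2000).

The original algorithm may never examine that set, because it conditions only on vertices that lie on undirected paths between the two variables. In the graph $a \to b \to c \leftarrow e$, for instance, the first round removes $a$-$e$ and $b$-$e$ from the complete graph. After that $e$ lies on no path from $a$ to $c$, and the parent set $\{b,e\}$ is unavailable. A proof of the full Proposition must therefore find a separating set that obeys the path restriction. It must also establish the dependences that protect true edges and identify colliders.

## Earlier Arguments

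Spirtes and Glymour condition on the parents of both variables that lie on connecting paths. For the proof that this set separates, they refer to a modification of Lemma 1 of Verma and Pearl (1990), which analyzes the colliders on an active path. The dependences come from the d-separation characterizations of edges and colliders. A quicker route is to take the parents of the later variable alone and observe that discarding those off the connecting paths preserves d-separation.

Both routes are short once two theorems are granted. These are the soundness of d-separation (Verma & Pearl, 1988; Lauritzen, Dawid, Larsen, & Leimer, 1990) and its completeness (Geiger & Pearl, 1988). The simplification offered here is to do without both theorems and without the notion of an active path. Two brief lemmas, proved in full, take their place.

The ingredients have precedents. The use of one variable's parents to recognize noncolliders appears in Ramsey, Spirtes, and Zhang (2006), who also isolate the dependences on which PC relies. Working along a causal order, and splitting an ancestral set into connected pieces, are devices from the soundness proofs just cited. Refuting an independence with a distribution built on a subgraph is the method of Geiger and Pearl (1988); Evans (n.d.) uses small examples of this kind in treating Markov equivalence. Parity distributions are standard counterexamples (see Geiger, Paz, & Pearl, 1991). Both lemmas below follow from the known theory. What we add is the direct argument for the path-restricted set in Lemma 1, and the self-contained proof that results.

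## Recovering Causal Relations

Let $g$ be a directed acyclic graph on a finite set $V$ of random variables with joint distribution $P$. We make the two assumptions of Spirtes and Glymour.

1. *Markov.* Given its parents, each vertex is independent of any set of other vertices that are neither its parents nor its descendants.
2. *Faithfulness.* A conditional independence holds in $P$ only if it is a consequence of (1), that is, only if it holds in every distribution satisfying (1) for $g$.[1]

Write $I(a,S,c)$ when $a$ and $c$ are independent given $S$. Conditioning sets always exclude the two variables tested. The statement $I(a,S,c)$ is equivalent to $P(a \mid S,c)=P(a \mid S)$.[2] We use the Markov condition in the following form.

> $(*)$ If $W$ contains the parents of $v$, and $W\cup\{a\}$ contains no descendant of $v$, then $I(a,W,v)$.

Indeed, by (1), both $P(v \mid W,a)$ and $P(v \mid W)$ equal the conditional probability of $v$ given its parents.

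The *skeleton* of $g$ is its underlying undirected graph. A path $a$-$b$-$c$ is an *unshielded triple* if $a$ and $c$ are not adjacent, and it is a *collider* in $g$ if $a\to b\leftarrow c$.

The SGS algorithm (Spirtes, Glymour, & Scheines, 1990) deletes from the complete graph each edge $a$-$c$ for which some set $S$ satisfies $I(a,S,c)$. It then marks an unshielded triple $a$-$b$-$c$ as $a\to b\leftarrow c$ exactly when no such $S$ contains $b$. Its output is the collection of orientations consistent with the marking.

## PC Algorithm

For a graph $C$, let $D_C(a,c)$ be the set of vertices, other than $a$ and $c$, that are adjacent to $a$ or $c$ and lie on a simple undirected path between them. This is the set $A_Cac\cap U_Cac$ of Spirtes and Glymour. Adding edges to $C$ can only enlarge it.

A. Begin with $C$ complete on $V$.

B. Carry out rounds $n=0,1,2,\ldots$. In round $n$, visit each remaining edge $a$-$c$, and delete it if $I(a,S,c)$ for some $n$-element subset $S$ of the current $D_C(a,c)$. Stop after round $n$ if $|D_C(a,c)|\le n$ for every remaining edge. Call the result $F$.

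C. Mark an unshielded triple $a$-$b$-$c$ of $F$ as $a\to b\leftarrow c$ exactly when no $S\subseteq D_F(a,c)$ containing $b$ satisfies $I(a,S,c)$. Output the orientations consistent with the marking.

*Proposition: Assume (1) and (2), and let all independence questions be answered correctly for $P$. Then PC and SGS both find the skeleton of $g$ and both mark exactly its unshielded colliders. Hence they give the same output.*[3]

Proof: Fix a total order $<$ on $V$ in which parents precede their children. We need two lemmas.

**Lemma 1:** *Let $a<c$ be nonadjacent in $g$. Let $K$ be the connected component of $a$ in the skeleton restricted to the vertices strictly before $c$, and let $S_{ac}$ be the set of parents of $c$ in $K$. Then $S_{ac}\subseteq D_g(a,c)$ and $I(a,S_{ac},c)$.*

Proof: Write $S=S_{ac}$. By nonadjacency, $a\notin S$. For $s\in S$, a simple path from $a$ to $s$ within $K$ extends by the edge $s$-$c$, which gives the inclusion.

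List the vertices outside $K$, up to and including $c$, as $v_1<\cdots<v_m=c$, and put $W_i=S\cup\{v_1,\ldots,v_{i-1}\}$. We check the two hypotheses of $(*)$.

- The set $W_i$ contains the parents of $v_i$. Those outside $K$ come earlier in the list. For $i<m$ there are none in $K$, because $K$ is a component, and for $i=m$ those in $K$ form $S$.
- No descendant of $v_i$ lies in $W_i\cup\{a\}$. The vertices $v_1,\ldots,v_{i-1}$ precede $v_i$, and the rest lie in $K$. A directed path from $v_i$ into $K$ would run entirely before $c$, and so would put $v_i$ in $K$.

Thus $I(a,W_i,v_i)$ for every $i$, which says that

$$P(a\mid S)=P(a\mid S,v_1)=\cdots=P(a\mid S,v_1,\ldots,v_m).$$

So, given $S$, the variable $a$ is independent of $(v_1,\ldots,v_m)$, and in particular of $c$. ∎

**Lemma 2:** *Let $T$ consist of a vertex $v$ and one or more of its parents. Any two members of $T$ are dependent given any set that contains the remaining members of $T$.*

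Proof: By (2), it suffices to exhibit this dependence in one distribution satisfying (1). Make the chosen parents independent fair bits, let $v$ be their sum modulo 2, and set all other variables to 0.

Condition (1) holds at $v$ and at the constants, since each is a function of its parents. It holds at a chosen parent because that bit is independent of all its nondescendants jointly, $v$ not being among them.

The values on $T$ are uniform over the assignments with even sum. So on the event that all the conditioning variables are 0, which has positive probability, the two members in question are equal fair bits. They are therefore conditionally dependent. ∎

*Edges.* If $a$ and $c$ are adjacent in $g$, Lemma 2 with $T=\{a,c\}$ shows that neither algorithm deletes $a$-$c$. In particular, $C$ always contains the skeleton.

If $a<c$ are not adjacent in $g$, Lemma 1 gives $I(a,S_{ac},c)$, so SGS deletes $a$-$c$. Moreover $S_{ac}\subseteq D_g(a,c)\subseteq D_C(a,c)$ throughout the run of PC. While $a$-$c$ remains, step B therefore cannot stop before round $|S_{ac}|$, and that round deletes it. Both algorithms thus find the skeleton.

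*Orientations.* Let $a$-$b$-$c$ be an unshielded triple, named so that $a<c$. If it is a collider, Lemma 2 with $T=\{a,b,c\}$ shows that both algorithms mark it.

Otherwise $b\to c$, since the only other possibility, $c\to b\to a$, contradicts $a<c$. Then $b$ is a parent of $c$ adjacent to $a$, so $b\in S_{ac}$. As $S_{ac}\subseteq D_F(a,c)$ and $I(a,S_{ac},c)$, neither algorithm marks the triple. This proves the Proposition. ∎

## An Application to Sparse Graphs

The familiar polynomial bound on the number of tests can be read from the proof. Keep the assumptions of the Proposition, and let $g$ have $N$ vertices, each with at most $k$ parents and at most $d$ neighbors. Since $|S_{ac}|\le k$, every false edge is gone by the end of round $k$. The rounds up to that point use at most

$$\binom N2\sum_{n=0}^{k}\binom{N-2}{n}$$

tests. From then on every set $D_C(a,c)$ has at most $2d$ members. The later rounds together use at most $4^d$ tests per edge, and step C uses at most $4^d$ per triple. There are at most $Nd^2$ edges and unshielded triples in all. For fixed $d$, PC therefore makes $O(N^{k+2})$ tests.

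## Appendix

Spirtes and Glymour also describe a variant due to Pearl and Verma (1990). It records the set $R$ that caused the deletion of $a$-$c$, and marks an unshielded triple $a$-$b$-$c$ exactly when $b\notin R$. Under the assumptions of the Proposition it too gives the same output.

The skeleton is found as before. If the triple is a collider, then $b\notin R$ by Lemma 2. Otherwise, taking $a<c$, we have $a\to b\to c$ or $a\leftarrow b\to c$. Let $a$, $b$, and $c$ all equal one fair bit, and set the other variables to 0. This distribution satisfies (1), because the earliest of the three has only constant nondescendants and every other vertex is a function of its parents. In it, $a$ and $c$ are dependent given any set that omits $b$. By (2) the same is true in $P$, so $b\in R$.

## Notes

1. This is the meaning of "consequence" in Geiger and Pearl (1988). Our counterexamples need only two values per variable. The Proposition also holds if consequence is judged among linear normal models alone. In Lemma 2, let $v$ be the sum of the chosen parents and an independent standard normal error, and make all other variables independent standard normals. This model satisfies (1). The variables outside $T$ are independent of $T$, and the log density of $T$ has a nonzero cross term for every pair, which gives the required dependence.

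2. For general variables, such an equation means that the conditional probabilities of each event determined by $a$ agree almost surely. No densities are required.

3. The two algorithms form their outputs from the skeleton and the marking by the same rule, so the conclusion holds equally when the output is written as a pattern. That the skeleton and unshielded colliders characterize the graphs statistically indistinguishable from $g$ is a separate theorem (Verma & Pearl, 1990). It is neither part of the Proposition nor used in its proof.

## References

Evans, R. J. (n.d.). *Graphical models* (Lecture notes, Chapter 6). Department of Statistics, University of Oxford.

Geiger, D., Paz, A., & Pearl, J. (1991). Axioms and algorithms for inferences involving probabilistic independence. *Information and Computation, 91*, 128–141.

Geiger, D., & Pearl, J. (1988). On the logic of causal models. In *Proceedings of the Fourth Workshop on Uncertainty in AI*. arXiv:1304.2355.

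Lauritzen, S. L., Dawid, A. P., Larsen, B. N., & Leimer, H.-G. (1990). Independence properties of directed Markov fields. *Networks, 20*, 491–505.

Pearl, J., & Verma, T. (1990). *A formal theory of inductive causation* (Technical report). Department of Computer Science, University of California, Los Angeles.

Ramsey, J., Spirtes, P., & Zhang, J. (2006). Adjacency-faithfulness and conservative causal inference. In *Proceedings of the Twenty-Second Conference on Uncertainty in AI*. arXiv:1206.6843.

Spirtes, P., & Glymour, C. (1991). An algorithm for fast recovery of sparse causal graphs. *Social Science Computer Review, 9*(1), 62–72.

Spirtes, P., Glymour, C., & Scheines, R. (1990). Causality from probability. In J. Tiles, G. McKee, & G. Dean (Eds.), *Evolving knowledge in the natural and behavioral sciences* (pp. 181–199). London: Pitman.

Spirtes, P., Glymour, C., & Scheines, R. (2000). *Causation, prediction, and search* (2nd ed.). Cambridge, MA: MIT Press.

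Verma, T., & Pearl, J. (1988). Causal networks: Semantics and expressiveness. In *Proceedings of the Fourth Workshop on Uncertainty in AI*.

Verma, T., & Pearl, J. (1990). Equivalence and synthesis of causal models. In *Proceedings of the Sixth Conference on Uncertainty in AI* (pp. 220–227). arXiv:1304.1108.
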